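\documentclass[12pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}{Definition}[section]

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pt}{\widetilde{\mathbb{P}}}
\newcommand{\dG}{\delta_{\mathrm{G}}}
\newcommand{\dI}{\delta_{\mathrm{inf}}}
\newcommand{\dA}{\delta_{\mathrm{ad}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Exact Privacy and a Threshold Lower Bound for\\ Gaussian Sparse Histograms under Adaptive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a single group-by query, the threshold in the Gaussian sparse histogram mechanism can be free: the mechanism can have the same $\delta=\dG$ as its Gaussian noise alone. We study count queries that are chosen adaptively, with each user in at most $C$ queried groups and no bound on group sizes. The exact $\epsilon,\delta$ curve is then the value of an optimal stopping problem. For fixed $\epsilon>0$, as $\dG\to0$ and $C\to\infty$, two rounds already make the older ``add the deltas'' bound asymptotically tight. We also prove a lower bound for every interactive mechanism that never returns empty groups and answers very large groups with independent $\cN(0,\sigma^2)$ noise. For fixed $\epsilon$, $\sigma$ and $C\ge2$, the least release threshold that such a mechanism can have at $\delta=\dG+\eta$ is $\sigma\sqrt{2(1-1/C)\ln(1/\eta)}+O(\ln\ln(1/\eta))$ as $\eta\to0$. The Gaussian sparse histogram mechanism attains this bound.
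\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that an analyst has private SQL access to tables of user interactions with URLs. She first asks
\begin{verbatim}
SELECT url, COUNT(*) FROM views GROUP BY url
\end{verbatim}
and, having read the answer, picks some sites to examine more closely:
\begin{verbatim}
SELECT url, country, COUNT(*) FROM shares
    WHERE site IN (...) GROUP BY url, country
\end{verbatim}
There are too many possible groups to list, so the system uses the \emph{Gaussian sparse histogram mechanism} (GSHM). It drops groups with fewer than $\tau$ users, adds $\cN(0,\sigma^2)$ noise to the other counts, and returns the noisy counts that reach $\tau^*$. It also limits the number of groups that a user can affect in each query. Let $C$ be the total of these limits.

At a given $\epsilon$, the noise has a cost $\dG$ and the threshold has a cost $\dI$. The second is the probability that a row reveals a user by appearing at all. Early analyses added the two \cite{wilson,google}. Karrer, Kifer, Wilkins and Zhang \cite{kkwz} computed the exact curve for a single query and found that it often equals $\max(\dG,\dI)$. In particular, a finite threshold can be used with no more noise than the plain Gaussian mechanism needs, whereas adding the deltas would call for an infinite threshold. The reason is that the noise leaks through large groups and the threshold leaks through groups of size exactly $\tau$. A user's $C$ rows have to be divided between the two kinds.

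That analysis also covers several queries fixed in advance. It does not cover our analyst, who can make the division after seeing some answers. She can spend a few of a user's rows on large groups, check whether the privacy loss is on course to exceed $\epsilon$, and spend the rest on small groups if it is not. We ask how much of the gain of \cite{kkwz} survives, and whether a different mechanism could restore it.

We prove three results. All concern count queries, with neighbors that differ by adding or removing a user and with no bound on group sizes.
\begin{itemize}
\item We find the exact $\epsilon,\delta$ curve of the GSHM against adaptive analysts. It is the value of an optimal stopping problem for a Gaussian random walk (Theorem~\ref{th:exact}).
\item We show that adding the deltas is asymptotically tight. For fixed $\epsilon>0$, as $\Lambda=\ln(1/\dG)$ and $C$ tend to infinity, two rounds force $\delta\ge(1-o(1))(\dG+\dI)$. If also $\dI=\dG$ and $C/\Lambda\to\infty$, the exact value with unrestricted rounds is
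\[
\Bigl(2-\frac{1+\ln\Lambda+o(1)}{\Lambda}\Bigr)\dG ,
\]
compared with $(1+o(1))\dG$ for one round (Theorem~\ref{th:tight} and Corollary~\ref{cor:two}).
\item We prove a lower bound for every interactive mechanism that never returns empty groups and answers very large groups with independent $\cN(0,\sigma^2)$ noise. The mechanism may keep state and inspect the whole dataset. If $C\ge2$, no such mechanism has a finite release threshold at $\delta=\dG$. For fixed $\epsilon,\sigma$ and $C\ge2$, the least threshold at $\delta=\dG+\eta$ is
\[
\sigma\sqrt{2\,(1-1/C)\ln(1/\eta)}+O(\ln\ln(1/\eta))\qquad(\eta\to0),
\]
and the GSHM attains this expansion (Theorem~\ref{th:threshold}). In this limit, the unbounded gain over adding the deltas found in \cite{kkwz} becomes a factor of exactly $\sqrt{C/(C-1)}$.
\end{itemize}

Section~\ref{sec:background} gives background, and Section~\ref{sec:model} defines the adaptive setting. Table~\ref{tab:notation} collects the notation. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:analysis} states our results. Section~\ref{sec:case} evaluates them on the URL case study of \cite{kkwz}, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

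\begin{table}[t]
\centering
\begin{tabular}{|l||c||l|}\hline
Data & $X$, $X_{-j}$ & A dataset, and that dataset without user $j$\\\hline
Parameters & $C$ & Bound on the queried groups containing a user, over all rounds\\
 & $\tau$, $\tau^*$, $\sigma$ & Low threshold, high threshold, noise standard deviation\\
 & $\beta$ & $\Phi((\tau^*-\tau)/\sigma)$\\\hline
Analysis & $L_k$, $f_k$ & Privacy loss and privacy curve of $k$ Gaussian rows\\
 & $\dG$, $\dI$ & $f_C(\epsilon)$ and $1-\beta^C$\\
 & $\mu$, $z$ & $\sqrt C/\sigma$ and $\epsilon/\mu-\mu/2$\\
 & $\delta_1,\delta_2,\dA$ & Exact $\delta$ of the GSHM for one, two and any number of rounds\\\hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\section{Background}\label{sec:background}
Users come from a countably infinite universe $U$. An element of $U$ consists of an identifier and all of one person's records. A dataset $X$ is a finite subset of $U$, and for $j\in X$ the datasets $X$ and $X_{-j}=X\setminus\{j\}$ are \emph{neighbors}.

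For distributions $P$ and $Q$, the \emph{privacy loss} is $\ell=\ln(dP/dQ)$, with $\ell=\infty$ on the part of $P$ that is singular to $Q$. For every real $x$, put
\[
H_x(P\|Q)=\sup_S\,[P(S)-e^xQ(S)]=\E_P(1-e^{x-\ell})_+=1-\int\min(dP,e^x\,dQ),
\]
and put $H_{-\infty}=1$.

\begin{definition}[Approximate differential privacy \cite{dkmmn}]
Let $\epsilon\ge0$. A mechanism is $(\epsilon,\delta)$-DP if its output distributions $P,Q$ on any two neighbors satisfy $H_\epsilon(P\|Q)\le\delta$ and $H_\epsilon(Q\|P)\le\delta$.
\end{definition}

Two standard identities follow from the expressions for $H_x$. The first exchanges the distributions:
\begin{equation}\label{eq:swap}
1-H_x(Q\|P)=e^x\bigl(1-H_{-x}(P\|Q)\bigr).
\end{equation}
The second applies when the output is a pair $(Y,Z)$. If $\ell(Y)$ is the privacy loss of $Y$ alone, then
\begin{equation}\label{eq:chain}
H_x(P\|Q)=\E_{Y\sim P}\,H_{x-\ell(Y)}(P_{Z|Y}\|Q_{Z|Y}).
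\end{equation}

Let $L_0=0,L_1,L_2,\dots$ be a random walk with independent $\cN(1/(2\sigma^2),1/\sigma^2)$ steps. Thus $L_k$ is the privacy loss of $k$ counts that each change by one and each receive $\cN(0,\sigma^2)$ noise. Write $f_k(x)=\E(1-e^{x-L_k})_+$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density.

\begin{theorem}[Analytic Gaussian mechanism \cite{bw,kkwz}]\label{th:gauss}
For $k\ge1$ and real $x$, we have $f_k(x)=F(\sqrt k/\sigma,x)$, where
\[
F(m,x)=\Phi\Bigl(\frac m2-\frac xm\Bigr)-e^x\,\Phi\Bigl(-\frac m2-\frac xm\Bigr),
\qquad
\frac{\partial F}{\partial m}=\phi\Bigl(\frac m2-\frac xm\Bigr).
\]
\end{theorem}

\section{Sparse histograms under adaptive queries}\label{sec:model}
A \emph{group} is a set $G\subseteq U$, such as the possible users from a given country who shared a given URL. Its size in $X$ is $|G\cap X|$. An interactive mechanism receives a list of groups in each round. It answers each group with a real number or with $\bot$, which means that the row is not returned.

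\begin{definition}[Analyst]
An analyst submits a finite list of groups in each round, chosen as a measurable function of the earlier answers. The total number of groups is bounded, and on every run each element of $U$ lies in at most $C$ of them, counted with multiplicity. A two-round analyst has \emph{split} $(C_1,C_2)$, where $C_1+C_2=C$ are fixed in advance, if each element of $U$ lies in at most $C_i$ groups of round $i$.
\end{definition}

A mechanism is $(\epsilon,\delta)$-DP against a class of analysts if the transcript is $(\epsilon,\delta)$-DP for each analyst in the class. Randomized analysts add nothing, because $H_\epsilon$ is jointly convex.

The bound $C$ applies to the groups that are actually queried, as it does when contributions are bounded separately in each query. A user may belong to many other groups. A two-round analyst with a fixed split performs ordinary adaptive composition, in which no privacy parameter is chosen adaptively.

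Algorithm~\ref{alg:gshm} is the mechanism of \cite{kkwz} with a single count column, run once per round.\footnote{Infinite lists of groups would change nothing for this algorithm, since at most $C|X|$ queried groups are nonempty.} We write $\delta_1$, $\delta_2$ and $\dA$ for its smallest valid $\delta$ at a given $\epsilon$ against, respectively, one-round analysts, two-round analysts with any fixed split, and all analysts.

\begin{algorithm}[h]
\caption{GSHM with adaptive queries}\label{alg:gshm}
\KwIn{Dataset $X$, integer $\tau\ge1$, real $\tau^*>\tau$, and $\sigma>0$.}
\For{each round}{
Receive a list of groups from the analyst\;
\For{each group $G$ in the list}{
Draw a fresh $v\sim\cN(0,\sigma^2)$ and let $n=|G\cap X|$\;
Answer $n+v$ if $n\ge\tau$ and $n+v\ge\tau^*$, and answer $\bot$ otherwise\;
}
}
\end{algorithm}

A group of size exactly $\tau$ is suppressed with probability $\beta=\Phi((\tau^*-\tau)/\sigma)$. The two costs from the introduction are
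\[
\dG=f_C(\epsilon)\qquad\text{and}\qquad\dI=1-\beta^C .
\]
We also use $\mu=\sqrt C/\sigma$ and $z=\epsilon/\mu-\mu/2$. The number $z$ says how many standard deviations $\epsilon$ lies above the mean of $L_C$.

Our threshold lower bound applies to the following larger class.

\begin{definition}[Sparse Gaussian mechanism]\label{def:class}
An interactive mechanism is \emph{sparse $\sigma$-Gaussian with threshold $N$}, for an integer $N\ge1$, if the following hold for every dataset.
\begin{enumerate}
\item[(i)] A group of size zero is always answered with $\bot$.
\item[(ii)] For any fixed sequence of lists with $r$ groups in total, all of size at least $K$, the answers are within total variation distance $\omega(r,K)$ of the true sizes plus independent $\cN(0,\sigma^2)$ noise. Here $\omega(r,K)\to0$ as $K\to\infty$ for each $r$.
\item[(iii)] For any analyst whose last list is a single group, the probability that this group has size at least $N$ and is answered with $\bot$ is at most $1/2$.
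\end{enumerate}
\end{definition}

Such a mechanism may treat groups of moderate size in any way. It may correlate its decisions, use more of the data than the counts, and track each user's realized privacy loss. Condition (iii) is needed only on average over the earlier answers. The GSHM belongs to the class with $N=\lceil\tau^*\rceil$.

\section{Related work}\label{sec:related}
Noisy thresholds were used for search logs in \cite{korolova} and for SQL group-by queries in \cite{wilson}. The bound $\dG+\dI$ is from \cite{google}. The work closest to ours is \cite{kkwz}, whose result for one count column reads as follows in our notation.

\begin{theorem}[One round; Theorem 5.4 and Corollary 5.4.1 of \cite{kkwz}]\label{th:kkwz}
The value $\delta_1$ is the largest of $\dI$ and the numbers
\[
1-\beta^{C-a}+\beta^{C-a}f_a(\epsilon-\ln\beta^{C-a}),\qquad f_a(\epsilon+\ln\beta^{C-a}),\qquad 1\le a\le C.
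\]
Moreover $\max(\dG,\dI)\le\delta_1<\dG+\dI$.
\end{theorem}

We record two quick consequences, which serve only as a baseline for our results.

\begin{observation}\label{obs:one}
(a) For fixed $\epsilon,\sigma,\tau$ and $C$, we have $\delta_1=\dG$ for all large enough finite $\tau^*$. (b) If $z\ge1$, then $\delta_1\le\max(\dG,-\ln(1-\dI))$.
\end{observation}

Other work improves the release rule for a single histogram. Desfontaines et al.\ \cite{dvgm} found the optimal selection rule for $C=1$. Lebeda and Retschmeier \cite{lr} use correlated Gaussian noise. Harrison and Manurangsi \cite{hm} give rules based on R\'enyi privacy that outperform Gaussian thresholding when the counts are not needed. Gaussian thresholds are applied to adaptively chosen groups in the tree algorithm of Lebeda et al.\ \cite{lumberjack}, who analyze such queries by adding the deltas. We are not aware of an earlier exact analysis or threshold lower bound for adaptively queried sparse histograms. Our lower bounds concern worst-case analysts, so a particular algorithm such as theirs may leak less.

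It is known that adaptivity can increase $\delta$. Dong, Durfee and Rogers \cite{ddr} showed this for exponential mechanisms and described the adaptive optimum by a recursion. Cesar and Rogers \cite{cr} studied the worst order in which to run mechanisms of two kinds. Regehr et al.\ \cite{regehr} and Tran et al.\ \cite{tran} showed that exact accounting can fail under adaptivity when the available privacy curves are not totally ordered, and \cite{regehr} gives a general Bellman equation for the adaptive cost. For Gaussian mechanisms alone, adaptivity costs nothing \cite{st}. Our Lemma~\ref{lem:forward} uses this dynamic programming method. What we add is the reduction to a stopping problem for the GSHM, its asymptotic solution, and a lower bound that allows the mechanism to change.

Several other ideas in our proofs are borrowed. The stopping rule and the information bound behind Theorem~\ref{th:tight} are adapted from Wald's sequential test \cite{wald,siegmund}. Lemma~\ref{lem:ladder} is a form of the recursion $p_n\le e^\epsilon p_{n-1}+\delta$ used in \cite{dvgm}, with a different $\epsilon$ at each step. Including many users at random and then selecting those with extreme scores is familiar from one-run privacy auditing \cite{snj}.

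\section{Privacy analysis}\label{sec:analysis}
We first compute $\dA$. Fix neighbors $X$ and $X_{-j}$ and an analyst, and let $P$ and $Q$ be the distributions of the GSHM transcript on $X$ and $X_{-j}$. If $j$ lies in $k$ groups of size exactly $\tau$, those rows alone have the curve
\[
h_k(x)=\max(1-\beta^k,\;1-e^x).
\]
Define
\begin{equation}\label{eq:V}
V_0=h_0,\qquad V_k(x)=\max\bigl\{h_k(x),\;\E\,V_{k-1}(x-L_1)\bigr\}.
\end{equation}
Below, $T$ ranges over stopping times of the walk $(L_k)$ with values in $\{0,\dots,C\}$. It is the time at which the analyst switches from large groups to groups of size $\tau$.

\begin{lemma}[Switching analyst]\label{lem:switch}
For every $T$, we have $\dA\ge\E\,h_{C-T}(\epsilon-L_T)$. If $T$ takes only the values $C_1$ and $C$, where $0<C_1<C$, the same bound holds for two-round analysts with split $(C_1,C-C_1)$.
\end{lemma}

\begin{lemma}[One switch is enough]\label{lem:forward}
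For every analyst and every real $x$, we have $H_x(P\|Q)\le V_C(x)$.
\end{lemma}

\begin{lemma}[Reverse order]\label{lem:reverse}
For every analyst and every $\epsilon\ge0$, we have $H_\epsilon(Q\|P)\le V_C(\epsilon)$.
\end{lemma}

Together these lemmas give the exact curve.

\begin{theorem}[Exact adaptive curve]\label{th:exact}
For every $\epsilon\ge0$, Algorithm~\ref{alg:gshm} has
\[
\dA=V_C(\epsilon)=\max_T\;\E\max\bigl(1-\beta^{C-T},\;1-e^{\epsilon-L_T}\bigr)\;\le\;\dG+\dI .
\]
\end{theorem}

Evaluating \eqref{eq:V} takes $C$ one-dimensional Gaussian convolutions. For $C=1$ it gives $\max(\dG,\dI)$, so adaptivity costs nothing in that case. For larger $C$, two simple stopping rules give closed-form bounds.

\begin{lemma}[Explicit bounds]\label{lem:explicit}
Let $C\ge2$ and $z>0$.
\begin{enumerate}
\item[(a)] Let $0<C_1<C$, $t=C_1/C$ and $c\in\mathbb R$. Any $\delta$ valid against split $(C_1,C-C_1)$ is at least
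\[
\dG\,\Phi\Bigl(\frac{zt-c}{\sqrt{t(1-t)}}\Bigr)+\dI\,(1-t)\,\Phi\Bigl(\frac{c}{\sqrt t}\Bigr).
\]
\item[(b)] For every $b>0$,
\[
\dA\ge\dG\bigl(1-e^{-b-2b^2/z^2}\bigr)+\dI\Bigl(1-\frac{2b}{z^2}-\frac{2}{z\sqrt C}-\frac1C\Bigr).
\]
\end{enumerate}
\end{lemma}

When $z$ is large, a walk that will end above $\epsilon$ can be recognized after a small fraction of its steps. The analyst can therefore collect almost all of both costs.

\begin{theorem}[Adding the deltas is nearly tight]\label{th:tight}
\leavevmode
\begin{enumerate}
\item[(a)] If $C\ge2$ and $z>1$, then for all $\tau$ and $\tau^*$,
\[
\delta_2\ge\Bigl(1-\frac{1+16\ln z}{z^2}-\frac1C\Bigr)(\dG+\dI).
\]
\item[(b)] Fix $\epsilon>0$. Let the other parameters vary so that $\Lambda=\ln(1/\dG)\to\infty$, $C/\Lambda\to\infty$, and $\rho=\dG/\dI$ stays in a compact subset of $(0,\infty)$. Then
\[
\dA=\dG+\dI-\dI\,\frac{1+\ln(\rho\Lambda)+o(1)}{\Lambda}.
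\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:two}
We always have $\dA\le2\delta_1$. If $\epsilon>0$ is fixed, $\dI=\dG\to0$ and $C\to\infty$, then $\delta_1/\dG\to1$ and $\delta_2/\delta_1\to2$.
\end{corollary}

The largest gain in \cite{kkwz} is in the threshold, and it occurs when the slack $\eta=\delta-\dG$ is close to zero. One might hope to keep this gain under adaptivity by changing how small groups are treated. We now show that this is impossible within Definition~\ref{def:class}.

Suppose that a user has one row left and that her privacy loss so far is $\epsilon-x$. The analyst can collect $f_1(x)$ by placing that row in a large group, and these amounts already average to $\dG$. Anything that a small group leaks beyond $f_1(x)$ must therefore be paid for out of $\eta$. The next lemma says that a release probability cannot rise from $0$ to $1/4$ without some such excess, provided that the successive users have suitable values of $x$.

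\begin{lemma}\label{lem:ladder}
Let $N\ge1$. Put $a_n=(n-N)/\sigma-2$ for $0\le n\le N$, and for $1\le n\le N$ put
\[
x_n=-\frac{a_{n-1}+a_n}{2\sigma},\qquad I_n=\Bigl[x_n,\;x_n+\frac1N\Bigr].
\]
Let $p_0,\dots,p_N\in[0,1]$ satisfy $p_0=0$ and $p_N\ge1/4$, and let $\xi_n\in I_n$. Then for some $n$,
\[
p_n-e^{\xi_n}p_{n-1}-f_1(\xi_n)>\Phi(a_0)/N .
\]
\end{lemma}

It is very unlikely that $N$ given users all have suitable values, and a mechanism with memory could exploit this. Our analyst probes many users in the first round and then assembles the small group from those who happen to have the values she needs. She pays for the rarity of only one user's history, and this yields the sharp constant.

\begin{theorem}[Optimal threshold]\label{th:threshold}
Fix $\epsilon\ge0$, $\sigma>0$ and $C\ge2$. The implied constants below depend only on these three numbers.
\begin{enumerate}
\item[(a)] Suppose that a sparse $\sigma$-Gaussian mechanism with threshold $N$ is $(\epsilon,\dG+\eta)$-DP against two-round analysts with split $(C-1,1)$. Then
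\[
\eta\ge\exp\Bigl(-\frac{C}{C-1}\cdot\frac{N^2}{2\sigma^2}-O(N\ln 2N)\Bigr).
\]
In particular $\eta>0$.
\item[(b)] As $\tau^*-\tau\to\infty$, the GSHM satisfies
\[
\dA-\dG\le\exp\Bigl(-\frac{C}{C-1}\cdot\frac{(\tau^*-\tau)^2}{2\sigma^2}+O(\tau^*-\tau)\Bigr).
\]
\end{enumerate}
Hence, as $\eta\to0$, the least threshold of a sparse $\sigma$-Gaussian mechanism that is $(\epsilon,\dG+\eta)$-DP against all analysts is
\[
\sigma\sqrt{2\,(1-1/C)\ln(1/\eta)}+O(\ln\ln(1/\eta)),
\]
and the GSHM with $\tau=1$ attains this expansion.
\end{theorem}

\begin{corollary}\label{cor:ratio}
Fix $\epsilon,\sigma,\tau$ and $C\ge2$, and calibrate the GSHM to $\delta=\dG+\eta$ with $\eta\to0$. The value of $\tau^*-\tau$ needed against one-round analysts stays bounded. The value required by adding the deltas, divided by the value needed against all analysts, tends to $\sqrt{C/(C-1)}$.
\end{corollary}

\section{Case study on URL dataset parameters}\label{sec:case}
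The case study in \cite{kkwz} uses $C=51{,}914$ and $\sigma=2228$, so $\mu\approx0.10227$. We keep these values and allow the same total contribution to be spread over adaptively chosen queries. Table~\ref{tab:case} evaluates Lemma~\ref{lem:explicit} at one operating point from each of their two scenarios. The one-round values follow from Theorem~\ref{th:kkwz} and Observation~\ref{obs:one}(b).

\begin{table}[h]
\centering
\begin{tabular}{lcc}\toprule
 & Scenario 1 & Scenario 2\\\midrule
$\epsilon$ & $0.349$ & $0.504$\\
$\tau^*-\tau$ & $13947$ & $16176$\\
$z$ & $3.362$ & $4.877$\\
$\dG$ & $1.00\times10^{-5}$ & $1.03\times10^{-8}$\\
$\dI$ & $1.00\times10^{-5}$ & $1.00\times10^{-8}$\\\midrule
One round & $1.00\times10^{-5}$ & $1.03\times10^{-8}$\\
Two rounds, equal split & $\ge1.39\times10^{-5}$ & $\ge1.49\times10^{-8}$\\
Any number of rounds & $\ge1.58\times10^{-5}$ & $\ge1.76\times10^{-8}$\\
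Add the deltas & $2.00\times10^{-5}$ & $2.03\times10^{-8}$\\\bottomrule
\end{tabular}
\caption{Values of $\delta$. The lower bounds use $c=0.75$, $b=1.7$ in Scenario 1 and $c=1.25$, $b=2.3$ in Scenario 2.}\label{tab:case}
\end{table}

At both points, one adaptive step is enough to invalidate the one-round guarantee. Unrestricted adaptivity removes more than half of the gap between exact one-round accounting and adding the deltas.

Theorem~\ref{th:threshold} describes the limit $\eta\to0$ and is not a numerical estimate at these points. With $\sigma$ this large, its error term is negligible only for extremely small $\eta$. It does show, for these parameters, that no mechanism in Definition~\ref{def:class} attains $\delta=\dG$ against adaptive analysts.

\section{Conclusion}\label{sec:conclusion}
The advantage of exact accounting for Gaussian sparse histograms depends on the queries being fixed in advance. Against adaptive analysts, the exact curve is given by Theorem~\ref{th:exact}, and it approaches the sum of the two deltas when $\epsilon>0$ is fixed, $\dG$ is small and $C$ is large. A system that pools a contribution budget across interactive queries can use that curve or add the deltas. It cannot in general use the one-round formula.

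For $C\ge2$ and slack tending to zero, the GSHM has the asymptotically smallest threshold among all sparse mechanisms with the same Gaussian noise on large groups. We have not determined the best mechanism at moderate slack, where other release rules may do better. We have also not treated additional aggregate columns or bounded group sizes.

\section{Appendix}

\subsection{Preliminaries}
By \eqref{eq:chain}, a Gaussian row and a row of size $\tau$ act on a curve $V$ through the monotone operators
\[
(\cG V)(x)=\E\,V(x-L_1),\qquad(\cT V)(x)=1-\beta+\beta\,V(x-\ln\beta).
\]
Thus $V_k=\max(h_k,\cG V_{k-1})$ and $f_k=\cG^kh_0$. We use four facts.
\begin{itemize}
\item[(F1)] \emph{$V_k(x)$ and $f_k(x)$ are convex, nonincreasing functions of $e^x$.} This holds for each $h_k$ and is preserved by $\cG$ and by maxima.
\item[(F2)] \emph{$V_{k-1}\le V_k$ and $f_{k-1}\le f_k$.} Since $\E e^{-L_1}=1$, Jensen's inequality gives $V\le\cG V$ for each function $V$ in (F1).
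\item[(F3)] \emph{$\cT V_{k-1}\le V_k$.} Direct calculation gives $\cT h_{k-1}=h_k$, which settles $k=1$. The operator $\cT$ commutes with $\cG$ and with maxima. So for $k\ge2$, induction gives
\[
\cT V_{k-1}=\max(h_k,\cG\cT V_{k-2})\le\max(h_k,\cG V_{k-1})=V_k .
\]
\item[(F4)] \emph{$\E f_{C-T}(\epsilon-L_T)=\dG$ for every $T$.} Indeed, $f_{C-k}(\epsilon-L_k)$ is the conditional expectation of $(1-e^{\epsilon-L_C})_+$ given the first $k$ steps, so it is a martingale.
\end{itemize}

\subsection{Observation~\ref{obs:one}}
For $b\in[0,1]$ and $s\ge0$ we have $(1-bs)_+\le1-b+(1-s)_+$. Using this and the monotonicity of $f_a$ in Theorem~\ref{th:kkwz} gives
\begin{equation}\label{eq:one}
\dG\le\delta_1\le\max_{0\le a\le C}\bigl[1-\beta^{C-a}+f_a(\epsilon)\bigr].
\end{equation}
The term $a=C$ equals $\dG$. As $\beta\to1$, each other term tends to $f_a(\epsilon)<\dG$. This proves (a).

For (b), let $0<m\le\mu$ and $w=\epsilon/m-m/2\ge z\ge1$. With $Z$ standard normal,
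\[
F(m,\epsilon)=\E(1-e^{-m(Z-w)})_+\le m\,\E(Z-w)_+\le\frac{m\,\phi(w)}{1+w^2}\le\frac m2\,\frac{\partial F}{\partial m}(m,\epsilon).
\]
So $F(m,\epsilon)/m^2$ is nondecreasing on $(0,\mu]$, and $f_a(\epsilon)\le(a/C)\dG$. Also $1-\beta^{C-a}\le-(1-a/C)\ln(1-\dI)$. Substitute both bounds in \eqref{eq:one}.

\subsection{Lemma~\ref{lem:switch}: the switching analyst}
Take groups $A_1,\dots,A_C$ and $B_1,\dots,B_C$ that all contain $j$. Each $A_i$ contains $K$ other users of $X$, and each $B_i$ contains $\tau-1$ other users of $X$. The analyst queries $A_1,A_2,\dots$ and computes $\sum_{i\le k}(y_i-K-\frac12)/\sigma^2$ from the answers $y_i$. She applies the rule $T$ to these sums and, on stopping, queries $B_{T+1},\dots,B_C$. If some $A_i$ is answered with $\bot$, she halts. She submits at most $C$ groups, so the contribution bound holds. If $T\in\{C_1,C\}$, she can submit them in two lists of lengths $C_1$ and $C-C_1$.

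Suppose first that the answers to the $A_i$ are never suppressed. Her sums are then the privacy loss so far, and on $X$ they are distributed as $(L_k)$. On $X_{-j}$, the $k=C-T$ groups $B_i$ all give $\bot$. On $X$ this happens with probability $\beta^k$. Their curve is therefore $1-\beta^k+(\beta^k-e^x)_+=h_k(x)$, and \eqref{eq:chain} gives $H_\epsilon(P\|Q)=\E\,h_{C-T}(\epsilon-L_T)$.

For $K\ge\tau$, suppression changes each transcript distribution by at most $C\,\Phi((\tau^*-K)/\sigma)$ in total variation. Let $K\to\infty$.

\subsection{Lemma~\ref{lem:forward}: one switch is enough}
The GSHM answers groups independently, so we may assume that they are submitted one at a time. We prove the following claim by induction on the maximum number of groups still to be submitted. If at most $k$ of them contain $j$ on every run, then the rest of the transcript has $H_x\le V_k(x)$ for all $x$.

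With no groups left, $H_x=(1-e^x)_+=V_0(x)\le V_k(x)$. Otherwise let $G$ be the next group, let $n=|G\cap X|$, and let $\ell$ be the privacy loss of its answer. We apply \eqref{eq:chain} and the induction hypothesis in each case.
\begin{itemize}
\item If $j\notin G$, then $\ell=0$ and the bound is $V_k(x)$.
\item If $j\in G$ and $n<\tau$, then $\ell=0$ and the bound is $V_{k-1}(x)\le V_k(x)$ by (F2).
\item If $j\in G$ and $n=\tau$, then $\ell=\infty$ with probability $1-\beta$ and $\ell=\ln\beta$ otherwise. The bound is $(\cT V_{k-1})(x)\le V_k(x)$ by (F3).
\item If $j\in G$ and $n>\tau$, the answer is the same function of the noisy count on both datasets. The privacy loss $L$ of the noisy count is distributed as $L_1$, and $e^{-\ell}=\E_P[e^{-L}\mid\text{answer}]$. By (F1) and Jensen's inequality, $\E_PV_{k-1}(x-\ell)\le(\cG V_{k-1})(x)\le V_k(x)$.
\end{itemize}

\subsection{Lemma~\ref{lem:reverse}: the reverse order}
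Put $\psi_k(x)=e^{-x/2}(1-V_k(x))$. We claim that
\begin{equation}\label{eq:lean}
\psi_k(x)\le\psi_k(-x)\qquad\text{for all }x\ge0 .
\end{equation}
Let $\varphi$ be the $\cN(0,1/\sigma^2)$ density. The density of $L_1$ at $w$ is $\varphi(w)e^{w/2-1/(8\sigma^2)}$. Hence \eqref{eq:V} becomes
\[
\psi_0=\chi_0,\qquad\psi_k=\min\bigl(\chi_k,\;e^{-1/(8\sigma^2)}\,\varphi*\psi_{k-1}\bigr),
\qquad\text{where }\chi_k(x)=\min(\beta^ke^{-x/2},e^{x/2}).
\]
For $x\ge0$ we have $\chi_k(x)=\beta^ke^{-x/2}\le\chi_k(-x)$, so each $\chi_k$ has property \eqref{eq:lean}. Minima preserve the property. So does convolution with $\varphi$, because for $x\ge0$
\[
(\varphi*\psi)(-x)-(\varphi*\psi)(x)=\int_0^\infty[\psi(-y)-\psi(y)]\,[\varphi(x-y)-\varphi(x+y)]\,dy
\]
and both brackets are nonnegative. This proves \eqref{eq:lean} by induction.

Now \eqref{eq:swap}, Lemma~\ref{lem:forward} at $x=-\epsilon$, and \eqref{eq:lean} give
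\[
1-H_\epsilon(Q\|P)\ge e^\epsilon(1-V_C(-\epsilon))=e^{\epsilon/2}\psi_C(-\epsilon)\ge e^{\epsilon/2}\psi_C(\epsilon)=1-V_C(\epsilon).
\]

\subsection{Theorem~\ref{th:exact}}
Equation \eqref{eq:V} is the backward induction for a finite-horizon stopping problem, so $V_C(\epsilon)=\max_T\E\,h_{C-T}(\epsilon-L_T)$. Lemma~\ref{lem:switch} gives $\dA\ge V_C(\epsilon)$, and Lemmas~\ref{lem:forward} and~\ref{lem:reverse} give $\dA\le V_C(\epsilon)$. Finally, $h_k\le\dI+f_0\le\dI+f_k$ for $k\le C$, so (F4) gives $\dA\le\dI+\dG$.

\subsection{Lemma~\ref{lem:explicit}: explicit bounds}
Let $W$ be a standard Brownian motion on $[0,1]$, and realize the walk as $L_k=\mu W_{k/C}+\mu^2k/(2C)$. Then
\[
g:=(1-e^{\epsilon-L_C})_+=(1-e^{-\mu(W_1-z)})_+,\qquad\E g=\dG .
\]
Let $\Pt$ be the probability measure with density $g/\dG$, and let $\pi$ be the distribution of $W_1$ under $\Pt$. The measure $\pi$ is supported on $(z,\infty)$. Under $\Pt$, conditionally on $W_1=w$, the path is a Brownian bridge from $0$ to $w$.

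On $\{T=C\}$ the payoff $h_{C-T}(\epsilon-L_T)$ equals $g$. On $\{T<C\}$ it is at least $1-\beta^{C-T}$, which is at least $\dI(1-T/C)$ by concavity. Therefore
\begin{equation}\label{eq:payoff}
\E\,h_{C-T}(\epsilon-L_T)\ge\dG\,\Pt(T=C)+\dI\,(1-\E T/C).
\end{equation}
Both parts follow from \eqref{eq:payoff} and Lemma~\ref{lem:switch}.

(a) Let $T=C_1$ if $W_t\le c$, and $T=C$ otherwise. Then $1-\E T/C=(1-t)\Phi(c/\sqrt t)$. A bridge to $w>z$ has $W_t\sim\cN(wt,t(1-t))$, so $\Pt(T=C)\ge\Phi((zt-c)/\sqrt{t(1-t)})$.

(b) Put $R_k=z^2k/(2C)-zW_{k/C}$. Let $T$ be the first $k$ with $R_k\ge b$, or $C$ if there is none. If $T<C$, the path $W$ touches the line $t\mapsto zt/2-b/z$. A Brownian bridge on $[0,1]$ that starts and ends at heights $d_0,d_1>0$ above a line touches it with probability $e^{-2d_0d_1}$ \cite{siegmund}. Here $d_0=b/z$ and $d_1\ge z/2+b/z$, so
\[
\Pt(T<C)\le e^{-b-2b^2/z^2}.
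\]

Under $\Prob$, a step $\zeta$ of $R$ is normal with mean $z^2/(2C)$ and standard deviation $z/\sqrt C$. Condition on the past and on the event that the first crossing of $b$ occurs at the current step. The expected overshoot is then $\E[\zeta-r\mid\zeta\ge r]$ for some $r>0$. This quantity decreases in $r$ because the normal density is log-concave. It is thus at most $\E[\zeta\mid\zeta\ge0]\le z^2/(2C)+z/\sqrt C$. Wald's identity gives
\[
\frac{z^2}{2C}\,\E T=\E R_T\le b+\frac{z^2}{2C}+\frac z{\sqrt C},
\]
so $\E T/C\le2b/z^2+1/C+2/(z\sqrt C)$.

\subsection{Theorem~\ref{th:tight} and Corollary~\ref{cor:two}}
For part (a), let $C_1=\lceil16C\ln z/z^2\rceil$. If $C_1\ge C$, the stated bound is negative. Otherwise apply Lemma~\ref{lem:explicit}(a) with $c=zt/2$. Both values of $\Phi$ are at least $\Phi(z\sqrt t/2)\ge1-e^{-z^2t/8}\ge1-z^{-2}$. Hence $\delta_2\ge(1-z^{-2}-t)(\dG+\dI)$, and $t\le16\ln z/z^2+1/C$.

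Next fix $\epsilon>0$ and let $\dG\to0$. Then $\mu\to0$ and $z\sim\epsilon/\mu\to\infty$. Part (a), Observation~\ref{obs:one}(b) and the inequalities $\delta_2\le\dA\le\dG+\dI\le2\delta_1$ now give the corollary.

For part (b), note that $\dG\le e^{-z^2/2}$. Restricting $\E g$ to $z+1/z\le W_1\le z+2/z$ gives $\dG=\Omega(z^{-3}e^{-z^2/2})$. So $z^2/2=\Lambda+O(\ln\Lambda)$, and it suffices to prove
\begin{equation}\label{eq:D}
D:=\frac{\dG+\dI-\dA}{\dI}=\frac2{z^2}\Bigl(1+\ln\frac{\rho z^2}2+o(1)\Bigr).
\end{equation}

\subsubsection{Upper bound on $D$}
Apply Lemma~\ref{lem:explicit}(b) with $b=\ln(\rho z^2/2)$, which is eventually positive. Then $\rho e^{-b}=2/z^2$. The terms $1/C$ and $2/(z\sqrt C)$ are $o(z^{-2})$ because $C/z^2\to\infty$.

\subsubsection{Lower bound on $D$}
Let $T$ be optimal and put $t=T/C$. This is a stopping time for the Brownian filtration $(\mathcal F_s)$. The payoff is at most $(1-\beta^{C-T})+(1-e^{\epsilon-L_T})_+$. When $\dI\le1/2$, the first term is at most $-(1-t)\ln(1-\dI)\le(1-t)\dI+\dI^2$. The second term vanishes unless $L_T>\epsilon$, and it is at most $\E[g\mid\mathcal F_t]$ by (F2). Its expectation is thus at most $\dG\Pt(L_T>\epsilon)$. Consequently
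\begin{equation}\label{eq:Dlow}
D\ge\E t+\rho\,\Pt(L_T\le\epsilon)-\dI ,
\end{equation}
where $\dI=o(z^{-2})$.

Put $a=z^2\E t/2$. If $a\ge3\ln z$, then \eqref{eq:Dlow} already gives the lower bound in \eqref{eq:D}. So assume $a<3\ln z$. Let
\[
s=\min(t,1/z),\qquad A=\{t\le1/z,\ L_T\le\epsilon\}\in\mathcal F_s .
\]
Since $L_T>\epsilon$ implies $W_t>z$, Markov's inequality and the maximal inequality for $W$ give
\[
\Prob(A)\ge1-z\,\E t-e^{-z^2/2}=1-O(\ln z/z).
\]

We bound $\Pt(A)$ by relative entropy. By the strong Markov property, the density of $\Pt$ on $\mathcal F_s$ is
\[
Y=\int\frac{\phi\bigl((w-W_s)/\sqrt{1-s}\bigr)}{\sqrt{1-s}\;\phi(w)}\,\pi(dw).
\]
Let $m_1$ and $m_2$ be the first two moments of $\pi$. Jensen's inequality gives
\[
-\ln Y\le\frac{m_2s-2m_1W_s+W_s^2}{2(1-s)} .
\]
Under $\pi$, the excess $y=w-z$ has density proportional to $(1-e^{-\mu y})e^{-zy-y^2/2}$. The ratio of this function to $ye^{-zy}$ is decreasing, so $y$ is stochastically smaller than a Gamma variable with shape $2$ and rate $z$. Hence $m_1\le z+2/z$ and $m_2\le z^2+4+6/z^2$.

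Optional stopping gives $\E W_s=0$ and $\E W_s^2=\E s\le\E t$. It follows that
\[
\Bigl|\E\frac{W_s}{1-s}\Bigr|=\Bigl|\E\frac{sW_s}{1-s}\Bigr|\le\frac{\sqrt{\E t}}{z-1}.
\]
Therefore
\[
\E[-\ln Y]\le\frac{(m_2+1)\,\E t}{2(1-1/z)}+\frac{m_1\sqrt{\E t}}{z-1}=a+o(1).
\]

The left side is the relative entropy of $\Prob$ with respect to $\Pt$ on $\mathcal F_s$. By data processing, it is at least $\Prob(A)\ln(1/\Pt(A))$ minus the binary entropy of $\Prob(A)$. That entropy is $o(1)$, and $a\,(1-\Prob(A))=o(1)$. So $\Pt(A)\ge e^{-a-o(1)}$, and \eqref{eq:Dlow} yields
\[
D\ge\frac2{z^2}\Bigl(a+\frac{\rho z^2}2\,e^{-a-o(1)}-o(1)\Bigr)\ge\frac2{z^2}\Bigl(1+\ln\frac{\rho z^2}2-o(1)\Bigr).
\]
The last step uses $a+Be^{-a}\ge1+\ln B$, which holds for all $B>0$.

\subsection{Lemma~\ref{lem:ladder}}
Theorem~\ref{th:gauss} gives $f_1(x_n)=\Phi(a_n)-e^{x_n}\Phi(a_{n-1})$. Suppose that the conclusion fails for every $n$. We show by induction that $p_n\le e^{2n/N}\Phi(a_n)$. This holds for $n=0$. Since $f_1$ is nonincreasing and $a_0\le a_n$,
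\begin{align*}
p_n&\le e^{x_n+1/N}\,e^{2(n-1)/N}\Phi(a_{n-1})+f_1(x_n)+\Phi(a_n)/N\\
&\le e^{(2n-1)/N}(1+1/N)\,\Phi(a_n)\;\le\;e^{2n/N}\Phi(a_n).
\end{align*}
Thus $p_N\le e^2\Phi(-2)<1/4$, a contradiction.

\subsection{Theorem~\ref{th:threshold}}

\subsubsection{Lower bound for every mechanism}
Fix a mechanism as in part (a), and take $a_n$, $x_n$ and $I_n$ from Lemma~\ref{lem:ladder}. Put
\[
\kappa=\min_{1\le n\le N}\Prob(\epsilon-L_{C-1}\in I_n),\qquad M=\Bigl\lceil\frac{2\ln(100N)}{\kappa}\Bigr\rceil .
\]

\paragraph{The instances.}
Take $N$ disjoint ordered pools of $M$ \emph{candidate} users each. For each candidate $u$, form $C$ groups $A_{u,1},\dots,A_{u,C}$. Each of these consists of $u$ and $K$ background users who belong to no other such group. Every dataset below contains all the background users and some of the candidates.

All our analysts have the same first round, which lists $A_{u,i}$ for every $u$ and every $i\le C-1$. Their second round is a single group. So they have split $(C-1,1)$.

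Let $y$ be the vector of first-round answers, and let $P_X$ be its distribution on $X$ under exact Gaussian noise. For a candidate $u\in X$, the privacy loss between $P_X$ and $P_{X_{-u}}$ is
\[
\ell_u(y)=\sigma^{-2}\sum_{i=1}^{C-1}\bigl(y_{u,i}-K-\tfrac12\bigr),
\]
and under $P_X$ it is distributed as $L_{C-1}$. We use the same formula to define $\ell_u$ for absent candidates.

A candidate $u$ in pool $n$ \emph{qualifies} if $\epsilon-\ell_u(y)\in I_n$. If every pool has a qualifying candidate, let $u_n$ be the first one in pool $n$, and let $G(y)=\{u_1,\dots,u_N\}$. Otherwise, or if $y$ contains $\bot$, let $G(y)$ be empty.

Let $p(y,X)$ be the conditional probability that the mechanism returns $G(y)$ when it is submitted in the second round, given the dataset $X$ and first-round answers $y$. This averages over any internal state, and it does not depend on the rule by which the analyst chose to submit $G(y)$. By condition (i), we may take $p(y,X)=0$ whenever $G(y)\cap X$ is empty.

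In the \emph{ideal experiment}, all groups $A_{u,i}$ are answered with exact Gaussian noise, and $G(y)$ is answered with the mechanism's conditional distribution. Write $\omega=\omega(NM(C-1)+1,K)$, and take $K$ large enough that $\omega\le0.01$.

\paragraph{What privacy requires.}
For a candidate $u\in X$, define
\[
\Delta_u(y,X)=\Bigl(p(y,X)-e^{\epsilon-\ell_u(y)}\,p(y,X_{-u})-f_1\bigl(\epsilon-\ell_u(y)\bigr)\Bigr)_+ .
\]
Fix $X$ and $u$. Consider the analyst who submits $G(y)$ if $y$ is a real vector with $\Delta_u(y,X)>0$, and submits $A_{u,C}$ otherwise. We compare her transcripts on $X$ and $X_{-u}$.

Apply \eqref{eq:chain} in the ideal experiment. When she submits $A_{u,C}$, the second round contributes $f_1(\epsilon-\ell_u)$. When she submits $G(y)$, the event that it is returned shows that the contribution is at least $f_1(\epsilon-\ell_u)+\Delta_u$. Since $\E f_1(\epsilon-L_{C-1})=\dG$, the ideal transcripts have $H_\epsilon\ge\dG+\E_{y\sim P_X}\Delta_u(y,X)$.

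On each of her two branches, the real and ideal probabilities of any event differ by at most $\omega$. For the branch $A_{u,C}$, this is condition (ii) for the fixed sequence that always submits $A_{u,C}$. For the branch $G(y)$, the two experiments differ only in the distribution of $y$, and the same condition applies. Hence, for every $X$ and every candidate $u\in X$,
\begin{equation}\label{eq:priv}
\E_{y\sim P_X}\Delta_u(y,X)\le\eta+2(1+e^\epsilon)\,\omega .
\end{equation}

\paragraph{A random dataset.}
Include the candidates in $X$ independently, those of pool $n$ with odds $100N\,e^{x_n+1}$ in favor. Then draw $y\sim P_X$.

Since $x_n>0$, each candidate is present with probability at least $1/2$ and so qualifies with probability at least $\kappa/2$. These events are independent across candidates. By the choice of $M$, the set $G(y)$ is nonempty with probability at least $1-Ne^{-M\kappa/2}\ge0.99$.

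Each candidate affects only her own first-round answers. Therefore, given $y$, the candidates are still included independently, and the odds for $u$ are multiplied by $e^{\ell_u(y)}$. For a qualifying candidate, these conditional odds lie in
\begin{equation}\label{eq:odds}
[\,100N,\;100N\,e^{1+\epsilon}\,].
\end{equation}
So, given any $y$ with $G(y)$ nonempty, all $N$ members of $G(y)$ are present with probability at least $0.99$. Thus $|G(y)\cap X|=N$ with probability at least $0.98$.

\paragraph{What utility requires.}
Apply condition (iii) to the analyst who always submits $G(y)$, and average over $X$. In the ideal experiment, the probability that $G(y)$ has size $N$ and is suppressed is at most $1/2+\omega\le0.51$. Hence
\[
\E\bigl[p(y,X)\,\mathbf 1\{|G(y)\cap X|=N\}\bigr]\ge0.47 .
\]
Put $X^\circ=X\setminus G(y)$, and let $\mathcal E$ be the event that $G(y)$ is nonempty and $p(y,X^\circ\cup G(y))\ge1/4$. The expectation above is at most $\Prob(\mathcal E)+1/4$, so $\Prob(\mathcal E)\ge1/5$. The event $\mathcal E$ is determined by $(y,X^\circ)$.

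\paragraph{Combining the two requirements.}
Fix $(y,X^\circ)$ in $\mathcal E$. Apply Lemma~\ref{lem:ladder} with
\[
p_n=p\bigl(y,X^\circ\cup\{u_1,\dots,u_n\}\bigr),\qquad\xi_n=\epsilon-\ell_{u_n}(y).
\]
It gives an $n$ with $\Delta_{u_n}(y,X^\circ\cup\{u_1,\dots,u_n\})>\Phi(a_0)/N$. By \eqref{eq:odds} and conditional independence, the conditional probability that $X\cap G(y)$ is exactly $\{u_1,\dots,u_n\}$ is at least $(1+100Ne^{1+\epsilon})^{-N}$. Summing over the candidates in $X$, we obtain
\[
\E\sum_{u}\Delta_u(y,X)\ge\frac{\Phi(a_0)}{5N\,(1+100Ne^{1+\epsilon})^{N}} .
\]
By \eqref{eq:priv}, the left side is at most $NM(\eta+2(1+e^\epsilon)\omega)$. Neither $M$ nor the right side depends on $K$. Letting $K\to\infty$ gives
\begin{equation}\label{eq:eta}
\eta\ge\frac{\Phi(-N/\sigma-2)}{5N^2M\,(1+100Ne^{1+\epsilon})^{N}} .
\end{equation}

It remains to estimate the terms. The numerator is $\exp(-N^2/(2\sigma^2)-O(N))$. Each $I_n$ has length $1/N$ and lies in $[0,\,N/\sigma^2+2/\sigma+1]$. The variable $\epsilon-L_{C-1}$ is normal with a fixed mean and variance $(C-1)/\sigma^2$. Hence
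\[
\kappa\ge\exp\Bigl(-\frac{N^2}{2(C-1)\sigma^2}-O(N)\Bigr),\qquad M\le\exp\Bigl(\frac{N^2}{2(C-1)\sigma^2}+O(N)\Bigr).
\]
The other factors in the denominator of \eqref{eq:eta} are $\exp(O(N\ln2N))$. Since $1+1/(C-1)=C/(C-1)$, this proves part (a).

\subsubsection{Upper bound for the GSHM}
Put $\gamma=(\tau^*-\tau)/\sigma$ and $q=1-\beta=\Phi(-\gamma)$. We have $h_0=f_0$. For $1\le k\le C$ we have $1-\beta^k\le Cq$ and $f_k(x)\ge f_1(x)\ge(1-e^x)_+$, so
\[
h_k(x)-f_k(x)\le Cq\cdot\mathbf 1\{f_1(x)<Cq\}.
\]
Moreover $f_1(x)\ge(1-e^{-1})\Prob(L_1\ge x+1)\ge\frac12\Phi(-\sigma(x+1))$, and $2Cq\le\Phi(1-\gamma)$ for large $\gamma$. So $f_1(x)<Cq$ implies $x>(\gamma-1)/\sigma-1$.

Let $\lambda=(\gamma-1)/\sigma-1-\epsilon$, which is positive for large $\gamma$. Theorem~\ref{th:exact}, (F4) and a union bound give
\[
\dA-\dG\le Cq\;\Prob\Bigl(\min_{k\le C-1}L_k<-\lambda\Bigr)\le C^2\exp\Bigl(-\frac{\gamma^2}2-\frac{\sigma^2\lambda^2}{2(C-1)}\Bigr).
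\]
Since $\sigma\lambda=\gamma-O(1)$, this proves part (b).

\subsubsection{The least threshold}
Let $N_0=\sigma\sqrt{2(1-1/C)\ln(1/\eta)}$. Part (a) says that $N_0^2\le N^2+O(N\ln2N)$. If $N\le N_0$, dividing $N_0^2-N^2$ by $N_0+N$ gives $N_0-N=O(\ln2N_0)=O(\ln\ln(1/\eta))$. By part (b), the GSHM with $\tau=1$ and a suitable $\tau^*=N_0+O(1)$ has $\dA\le\dG+\eta$. Its threshold is $\lceil\tau^*\rceil$.

\subsection{Corollary~\ref{cor:ratio}}
The one-round statement is Observation~\ref{obs:one}(a). Adding the deltas requires $1-\beta^C\le\eta$, that is,
\[
\tau^*-\tau\ge\sigma\,\Phi^{-1}\bigl((1-\eta)^{1/C}\bigr)=(1+o(1))\,\sigma\sqrt{2\ln(1/\eta)} .
\]
Both parts of Theorem~\ref{th:threshold} apply to the GSHM with any fixed $\tau$, so the value needed against all analysts is $(1+o(1))N_0$. The quotient tends to $\sqrt{C/(C-1)}$.

\end{document}
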